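# THE PRICE OF ELIMINATING THE DUAL: RESPONSE-MAP CERTIFICATES CAN BE EXPONENTIALLY LARGER THAN JOINT CERTIFICATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The behavioral maxmin against a perfect-recall adversary can be certified in two ways. The joint sum-of-squares hierarchy keeps the adversary's dual variables. The response-map certificate replaces them by a polynomial response with nonnegative Handelman coefficients, and on Kuhn poker it is cheaper and at least as tight. We show that the replacement can have an exponential cost. On a family of two-member team games with $O(q^4)$ leaves and payoffs in $[0,1]$, level two of the joint hierarchy is exact. A response-map certificate with error $1/12$ needs degree at least $q/8-1$ and at least $q^{q/8-1}$ nonzero coefficients, at any level of its cone.

We then determine the cost for arbitrary polynomial maps, up to a polynomial. For payoffs in $[0,1]$ and an adversary with $L$ sequence-form constraints, the worst-case degree needed to come within $1/12$ of joint level $d$ is $(2^dL)^{\Theta(1)}$, however many variables the player has. For Handelman maps no bound in $d$ and $L$ exists.

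## 1 INTRODUCTION

An upper bound on what a forgetful player can guarantee must account for the adversary's reply to each of her strategies. The direct method dualizes the adversary's linear program and applies the hierarchy of Lasserre (2001) to the player's variables $x$ and the dual variables $\lambda$ together. Its semidefinite blocks grow with the adversary's tree. Anonymous (2027), henceforth CBM, avoids this growth by asking for an explicit reply: a polynomial map $\tau$ from strategies to adversary plans. The blocks then involve $x$ alone, and the bound converges as the degree of $\tau$ and the level grow.

CBM remarks that this restriction loses something but does not measure the loss, and its experiments show none. On 25 Kuhn instances, level two of the joint hierarchy never beats a map of degree one. One might therefore hope to prove that a low-level joint certificate can always be traded for a low-degree map. We show that this is false, and we find the trade that is possible.

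The obstruction is the difference between counting and searching. A joint certificate can show by a variance computation that a good reply exists. A response map has to point to that reply, and a polynomial of low degree cannot locate one good action among many.

Our contributions are the following, all for payoffs in $[0,1]$.

- We construct team games, with at most two team decisions on a path, in which joint level two is exact. Every accurate response-map certificate for them has size exponential in a power of the size of the game (Section 4).
- We convert any joint certificate of level $d$ into a polynomial response map of degree $(2^dL/\epsilon)^{O(1)}$ that loses at most $\epsilon$. This holds for every perfect-recall adversary (Section 5).
- We show that the dependence on $L$ must be polynomial and the dependence on $d$ exponential. We also show that the resulting map cannot be required to have Handelman form (Section 6).

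## 2 Related Work

**Sums of squares in games.** Laraki & Lasserre (2012) give moment hierarchies for min–max problems. Zheng et al. (2026) treat single-player optima and Nash equilibria under imperfect recall. Both programs compared here are taken from CBM, whose comparison of them is numerical. We know of no earlier separation or conversion between them.

**Decision rules.** A response map is a polynomial decision rule in the sense of Bertsimas et al. (2011). The closest separation is due to Xu & Burer (2018), who exhibit two-stage robust programs on which a semidefinite bound is exact and affine rules have an arbitrarily large gap. Our lower bounds cover degrees that grow polynomially with the instance, and also sparse Handelman rules of any degree. Ardestani-Jaafari & Delage (2021) improve affine rules by bounding the dual variables, which amounts to allowing penalized constraint violations. Proposition 2 applies their idea. Bodur et al. (2017) show a related benefit of keeping auxiliary variables in integer programming.

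**Query complexity.** Our degree bounds use the polynomial method (Beals et al., 2001). Theorem 3 adapts the small-range distributions of Zhandry (2012) to obtain a weak form of the collision lower bound (Aaronson & Shi, 2004). On pure strategies Handelman polynomials are conical juntas, which Göös et al. (2018) use to prove lower bounds for total search problems. Making a search problem total by random shifts appears in Hubáček et al. (2017). Proposition 3 combines the Fourier analysis of the linearity test (Bellare et al., 1996) with the problem of Bernstein & Vazirani (1997).

## 3 Two Certificates for the Behavioral Maxmin

**The game.** Payoffs lie in $[0,1]$ and chance probabilities are positive. The player's behavioral strategies $x$ form a product of simplices $\mathcal D$, on which the probability of action $v$ is an affine function $g_v(x)$. She makes at most $D$ decisions on a path. The adversary has perfect recall and sequence-form polytope $\mathcal Y=\{y\ge0:Ey=e\}$. The payoff is $u(x,y)=\sum_s y_sA_s(x)$ with $\deg A_s\le D$, and
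$$v^\star=\max_{x\in\mathcal D}\min_{y\in\mathcal Y}u(x,y).$$

The matrix $E$ has $L$ *rows*: one for each adversary information set and one for the root $\emptyset$. Let $p(J)$ be the parent sequence of information set $J$. Let $I(s)$ be the row at which the last action of $s$ is taken, with $I(\emptyset)=\emptyset$.

**Response maps.** A *polynomial response map* is a polynomial map $\tau:\mathcal D\to\mathcal Y$, and its *value* is $\max_xu(x,\tau(x))$. It is a *Handelman map* of degree $r$ if
$$\tau_s=\sum_{|\beta|\le r}\theta_{s\beta}P_\beta,\qquad P_\beta=\prod_vg_v^{\beta_v},\qquad\theta\ge0 .$$
We write $\|\theta\|_0$ for the number of nonzero coefficients. Let $v^P_r$ and $v^H_r$ be the infimal values of polynomial and Handelman maps of degree at most $r$, so that $v^\star\le v_r^P\le v_r^H$.

A feasible point of CBM's program $(C_{d,r})$ consists of a Handelman map and a level-$d$ proof of an upper bound on its value. Lower bounds on the value therefore apply at every level, and to the sparse and pruned variants.

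**The joint hierarchy.** We write the dual variables as continuation values, $W_\emptyset=\lambda_\emptyset$ and $W_I=-\lambda_I$. The dual constraints are $\ell_s\ge0$, where
$$\ell_s(x,W)=A_s(x)-\nabla_sW,\qquad \nabla_sW=W_{I(s)}-\sum_{J:\,p(J)=s}W_J .$$
As in CBM, we add the box $\mathcal B=\{W:|W_I|\le U_I\}$. Here $U_\emptyset=1$, and $U_I$ is the sum of the chance reaches of the histories in $I$. For $2d\ge D$, let $Q_d$ be the cone of polynomials
$$\sigma_0+\sum_vg_v\sigma_v+\sum_I\big[(U_I-W_I)\sigma_I^++(U_I+W_I)\sigma_I^-\big]+\sum_s\ell_s\sigma_s .\tag{1}$$
All multipliers are sums of squares in $(x,W)$. Their degrees are at most $2d$ for $\sigma_0$, at most $2d-2$ for $\sigma_v$ and $\sigma_I^\pm$, and at most $2d-2\lceil D/2\rceil$ for $\sigma_s$. The joint bound, CBM's program (8), is
$$v_d^J=\inf\{c:c-W_\emptyset\in Q_d\}\ \ge\ v^\star .$$

We write $f\preceq g$ if $g-f\in Q_d$ at the level under discussion. If $t$ and $1-t$ are nonnegative combinations of the linear constraints, then $t^2\preceq t$ at level two, because
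$$t-t^2=t(1-t)^2+(1-t)t^2.\tag{2}$$

The box removes no backward-induction solution. It is nevertheless the only reason the joint hierarchy can beat polynomial response maps.

**Proposition 1 (No box, no gain).** *If $c-W_\emptyset$ has a representation (1) with all $\sigma_I^\pm=0$, then the $\sigma_s$ do not depend on $W$ and form a polynomial response map of value at most $c$.*

*Proof.* We have $W_\emptyset+\sum_s\sigma_s\ell_s\le c$ for all $x\in\mathcal D$ and $W\in\mathbb R^L$. The open cone $\{Z:\nabla_sZ>0\ \forall s\}$ is nonempty: let $Z_I$ count the rows at or below $I$. For $Z$ in this cone and $t>0$, substituting $W=-tZ$ gives
$$\sum_s\sigma_s(x,-tZ)\,\nabla_sZ\le c/t+Z_\emptyset .$$
Each nonnegative polynomial $t\mapsto\sigma_s(x,-tZ)$ is thus bounded as $t\to\infty$, hence constant. So $\sigma_s(x,\cdot)$ equals $\sigma_s(x,0)$ on an open set, and therefore everywhere. Now $W_\emptyset+\sum_s\sigma_s\ell_s$ is affine in $W$ and bounded above, so its linear part vanishes. This says $E\sigma=e$, and what remains is $\sum_s\sigma_sA_s\le c$. □

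## 4 An Exponential Separation at Level Two

**The line game.** Let $\mathbb F$ be the field with $q$ elements. The player is a team of two. Each member has one information set for each *column* $j\in\mathbb F$, where he names an element of $\mathbb F$ or passes ($\perp$). He observes nothing but the column. Chance selects one of two tests.

- With probability $1/3$, both members are asked about the same uniformly random column. The payoff is $1$ if they name the same element, $1/2$ if both pass, and $0$ otherwise.
- With probability $2/3$, the adversary is shown a uniformly random one of the $q^2$ affine functions $h:\mathbb F\to\mathbb F$ and picks a column $j$. A uniformly random member is asked about $j$. The payoff is $0$ if he names $h(j)$ and $1$ otherwise.

The game has $D=2$, $L=q^2+1$ and $O(q^4)$ leaves.

**Theorem 1 (Separation).** *In the line game:*

1. *$v^\star=v_2^J=5/6$.*
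2. *Every Handelman map of degree $r$ has value at least*
$$1-\frac{2}{3q}\Big(1+\min\{r,\ \log_q\|\theta\|_0\}\Big).$$
3. *$v_r^P\ge1-2(r+1)^2/(3q)$.*
4. *$v_q^H=5/6$.*

A response-map certificate of the bound $11/12$ therefore needs $r\ge q/8-1$ and $\|\theta\|_0\ge q^{q/8-1}$. Part 4 shows that the order of the degree bound is right. The size bound means that choosing the products adaptively, for example by column generation, does not help. The level-two joint program has size polynomial in $q$.

*Proof of part 1.* Always passing guarantees $\frac13\cdot\frac12+\frac23=\frac56$. It remains to prove $W_\emptyset\preceq5/6$ at level two.

Let $\mu_j,\mu_j'$ be the members' distributions at column $j$. Put
$$z_j=\frac{\mu_j+\mu_j'}2,\qquad m_k=\frac1q\sum_{j,a\in\mathbb F}z_{ja}^k .$$
The average passing probability is $1-m_1$. The identity $\mu\mu'=z^2-(\mu-\mu')^2/4$ and (2) give
$$A_\emptyset=\frac1{3q}\sum_j\Big(\sum_{a\in\mathbb F}\mu_{ja}\mu'_{ja}+\tfrac12\mu_{j\perp}\mu'_{j\perp}\Big)\preceq\frac{m_2}3+\frac{1-m_1}6.\tag{3}$$

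At information set $h$ we have $U_h=2/(3q^2)$ and $A_{hj}=U_h(1-z_{j,h(j)})$. Put $T_h=1-W_h/U_h$ and $\bar T=\mathbb E_hT_h$. Up to positive factors, the constraints at $h$ are $T_h\ge0$, $2-T_h\ge0$ and $T_h-z_{j,h(j)}\ge0$. The root constraint is $W_\emptyset\le A_\emptyset+\frac23(1-\bar T)$.

Let $b_{ja}=\mathbb E_h[T_h\mid h(j)=a]-\bar T$, a linear form in $T$. The values $h(j)$ are uniform and pairwise independent. Hence the spaces of mean-zero functions of $h(j)$ are orthogonal for distinct $j$, and orthogonal to the constants. Bessel's inequality gives
$$\bar T^2+\frac1q\sum_{j,a}b_{ja}^2\preceq\mathbb E_hT_h^2,\tag{4}$$
since a nonnegative quadratic form is a sum of squares.

For $z=z_{ja}$ and $b=b_{ja}$, expanding verifies
$$b^2+z\bar T^2-\tfrac12z^3=z^2(\bar T+b-z)+z\big(b-\tfrac z2\big)^2+z\big(\bar T-\tfrac z2\big)^2+(1-z)b^2 .$$
The factor $\bar T+b-z$ is the average of the constraints $T_h-z_{ja}$ over the $h$ with $h(j)=a$. So the right side lies in $Q_2$. Sum over $j,a$ and divide by $q$. Using $(1-m_1)\bar T^2\in Q_2$, then (4), then (2) with $t=T_h/2$, we obtain
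$$\tfrac12m_3\preceq\frac1q\sum_{j,a}b_{ja}^2+m_1\bar T^2\preceq\mathbb E_hT_h^2\preceq2\bar T .$$
Together with (3) and the root constraint, this yields
$$W_\emptyset\preceq\frac56-\frac{m_1-2m_2+m_3}6=\frac56-\frac1{6q}\sum_{j,a}z_{ja}(1-z_{ja})^2\preceq\frac56 .\qquad\square$$

Parts 2–4 are proved in Appendix A.1. For the lower bounds, both members answer according to one random function $f$, and the map must find a column where $f$ meets $h$.

**The loss decomposition.** A team whose second member could hear the first would obtain at least $1-2/(3q)$, by answering uniformly and copying. The passing strategy thus loses at least $1/6-2/(3q)$ against that reference, and none of this is solver loss. The joint hierarchy proves as much. A response-map certificate of polynomial size leaves open a solver loss of $1/6-O(1/q)$.

## 5 From Joint Certificates to Response Maps

**Violating the flow constraints.** For any $\tau\ge0$ with residual $\delta=E\tau-e$, weak duality gives
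$$v^\star\le\max_{x\in\mathcal D}\Big[\sum_s\tau_s(x)A_s(x)+\sum_IU_I|\delta_I(x)|\Big].\tag{5}$$
CBM uses this argument to absorb rounding error, bounding each $|\delta_I|$ by a constant. If the charge is kept as a function of $x$, deliberate violations repair the line game.

**Proposition 2 (A repair).** *In the line game there is a nonnegative $\tau$ of degree two for which the right side of (5) equals $5/6$.*

*Proof.* Let $t_{hj}=z_{j,h(j)}$ and $N_h=\sum_jt_{hj}$. Take $\tau_\emptyset=1$ and
$$\tau_{hj}=\tfrac12t_{hj}+\tfrac1q(1-N_h/4)^2 .$$
Then $\sum_j\tau_{hj}=1+N_h^2/16$, so $|\delta_h|=N_h^2/16$. We have $\mathbb E_h\sum_jt_{hj}^2=m_2$, and pairwise independence gives $\mathbb E_hN_h^2\le m_2+m_1^2\le2m_1$. By (3), the bracket in (5) is at most
$$\frac{m_2}3+\frac{1-m_1}6+\frac23\Big(1+\frac{\mathbb E_hN_h^2}8-\frac{m_2}2\Big)\le\frac56 .\qquad\square$$

**The general conversion.** The following definition covers both this repair and the joint hierarchy.

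**Definition 1 (Dual certificate).** A *dual certificate of bidegree $(k_x,k_W)$ for $c$* is a family of polynomials $\sigma_s(x,W)$, of degree at most $k_x$ in $x$ and $k_W$ in $W$, such that on $\mathcal D\times\mathcal B$
$$\sigma_s\ge0\ \text{ for all }s,\qquad W_\emptyset+\sum_s\sigma_s\ell_s\le c.\tag{6}$$

A level-$d$ joint certificate gives one of bidegree $(2d,2d)$. A bound of the form (5) gives one with $k_W=0$.

**Theorem 2 (Conversion).** *Suppose a game with payoffs in $[0,1]$ and a perfect-recall adversary has a dual certificate of bidegree $(k_x,k_W)$ for $c$. Then for every $\epsilon\in(0,1]$ it has a polynomial response map of value at most $c+\epsilon$ and degree*
$$O\big((k_x+D)\,10^{6k_W}L^{12}\epsilon^{-8}\big),$$
*with an absolute implied constant.*

The bound involves neither the player's dimension nor the number of adversary actions. The proof (Appendix A.2) first bounds the multipliers by extrapolating from strictly feasible dual points. After scaling, they become probabilities of sampling adversary sequences. Online gradient ascent on $W$ then collects a short list of sequences that supports a good reply in expectation. The theorem produces a map; it does not bound the level needed to certify the map's value.

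## 6 The Conversion Is Tight up to a Polynomial

Theorem 1(3) shows that a power of $L$ is necessary. The next game shows that the exponential in the level is necessary even when the adversary has one information set.

**The coloring game.** Let $p$ be a large odd integer, and take $n=2^p$ vertices and $N=\lfloor\frac12(16/15)^{p/2}\rfloor$ colors. The adversary picks an ordered pair of vertices $(i,j)$. One team member sees only $i$, the other sees only $j$, and each names a color. The payoff is $1$ if $i=j$ and the colors agree, or if $i\ne j$ and they differ. Otherwise it is $0$. Here $D=L=2$, and there are $2^{O(p)}$ leaves.

**Theorem 3 (One information set).** *In the coloring game, $v_d^J\le5/6$ at a level $d=O(p)$, whereas $v_r^P\ge1-10(r+1)^4N^{-1/3}$ for every $r$.*

The proof is in Appendix A.3. Let $\rho(d,L)$ be the least $r$ such that $v_r^P\le v_d^J+1/12$ in every game with payoffs in $[0,1]$, $D\le2d$ and at most $L$ rows.

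**Corollary 1 (The price of eliminating the dual).** *There are absolute constants $c,C>0$ such that for all $d,L\ge2$,*
$$c\,(2^dL)^c\ \le\ \rho(d,L)+1\ \le\ (2^dL)^C .$$

*Proof.* For the upper bound, apply Theorem 2 with $\epsilon=1/24$ to a joint certificate within $1/24$ of $v^J_d$. Theorem 1(3), with $q$ the largest power of two satisfying $q^2+1\le L$, gives $\rho+1=\Omega(L^{1/4})$. Theorem 3, with $p$ proportional to $d$, gives $\rho+1=\Omega(2^{c'd})$ for some $c'>0$. Bounded $L$ or $d$ is absorbed in the constants. Take the geometric mean of the two lower bounds. □

Theorems 2 and 3 also show that the repair of Proposition 2 is not universal. Every dual certificate for $7/8$ in the coloring game satisfies $(k_x+2)10^{6k_W}\ge2^{\Omega(p)}$. Multipliers of degree $o(p)$ in the dual variables therefore need degree $2^{\Omega(p)}$ in the player's variables.

Finally, the upper bound in Corollary 1 fails for the maps that CBM uses.

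**Proposition 3 (No conversion to Handelman maps).** *There is an absolute level $d_0$ such that, for every $k$, some game with payoffs in $[0,1]$, $L=2$ and $D=3$ has $v_{d_0}^J\le7/12$ and $v_r^H\ge\frac34-2^{r-k-2}$ for all $r$.*

For $r\le k-2$ the difference exceeds $1/12$. The proof is in Appendix A.4.

## 7 Conclusion

The advantage of response maps on small poker games does not extend to all games. A level-two joint certificate can be exact where every accurate Handelman map has exponentially many terms. For arbitrary polynomial maps and payoffs in $[0,1]$, coming within $1/12$ of level $d$ costs degree $(2^dL)^{\Theta(1)}$ in the worst case. The exponents in our upper and lower bounds do not match, and we leave their values open. Our games are constructed for the separation, and we have not tested whether charged flow violations also help on poker instances.

## A PROOFS

We use the following standard facts. The first two are in Borwein & Erdélyi (1995).

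- **Markov.** If $\deg P\le k$ and $|P|\le\Lambda$ on an interval of length $l$, then $|P'|\le2k^2\Lambda/l$ there.
- **Chebyshev.** If $\deg P\le k$ and $|P|\le\Lambda$ on $[-1,1]$, then $|P(t)|\le(2t)^k\Lambda$ for $t\ge1$.
- **Markov–Lukács** (see Powers & Reznick, 2000). A polynomial of degree at most $2k+1$ that is nonnegative on $[-1,1]$ equals $(1-t)\sigma+(1+t)\sigma'$, with sums of squares of degree at most $2k$.
- **Binary forms.** A nonnegative form in two variables is a sum of squares.
- **Online gradient ascent** (Zinkevich, 2003). Let $\Omega$ be compact and convex, of Euclidean diameter at most $\Delta$. Let $f_1,\dots,f_K$ be any affine functions with gradients of norm at most $G$. Projected gradient ascent with step $\Delta/(G\sqrt K)$ computes $W^t\in\Omega$ from the earlier gradients, and $\sum_tf_t(W)\le\sum_tf_t(W^t)+\Delta G\sqrt K$ for all $W\in\Omega$.

### A.1 Proof of Theorem 1, parts 2–4

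For $f:\mathbb F\to\mathbb F$, let $x^f$ be the pure strategy in which both members answer $f(j)$ at column $j$. Every response map has $\tau_\emptyset=1$ and $\sum_j\tau_{hj}=1$, so
$$u(x^f,\tau(x^f))=1-\tfrac23\,\mathbb E_h\sum_j\tau_{hj}(x^f)\,\mathbf 1[f(j)=h(j)] .$$
Fix $h$ and $t\in[0,1]$. Draw the values $f(j)$ independently, equal to $h(j)$ with probability $t$ and otherwise uniform on the other $q-1$ elements. Put
$$F_h(t)=\mathbb E_f\sum_j\tau_{hj}(x^f)\,\mathbf 1[f(j)=h(j)].$$
At $t=1/q$ the function $f$ is uniform, whatever $h$ is. Hence the value of $\tau$ is at least $1-\frac23\max_hF_h(1/q)$.

**Part 2.** On the points $x^f$, a product $P_\beta$ either vanishes identically or is the indicator that $f$ takes prescribed values on some $n_\beta\le|\beta|$ columns. Discard the products of the first kind. For the others, let $k_\beta$ count the prescribed values that agree with $h$. Taking expectations in $\sum_j\tau_{hj}=1$ gives, for all $t$,
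$$\sum_{j,\beta}\theta_{hj,\beta}\;t^{k_\beta}\Big(\frac{1-t}{q-1}\Big)^{n_\beta-k_\beta}=1 .$$
At $t=1/q$ the summands $\pi_{j\beta}=\theta_{hj,\beta}\,q^{-n_\beta}$ form a probability distribution. Differentiating there gives
$$\mathbb E_\pi\Big[\frac{k_\beta}t-\frac{n_\beta-k_\beta}{1-t}\Big]=0,\qquad\text{that is,}\qquad \mathbb E_\pi k_\beta=\frac{\mathbb E_\pi n_\beta}q .$$

Conditioned on $P_\beta(x^f)=1$, the event $f(j)=h(j)$ has probability $1/q$ if column $j$ is not prescribed, and at most $k_\beta$ if it is. Therefore
$$F_h(1/q)\le\frac{1+\mathbb E_\pi n_\beta}q .$$
Clearly $\mathbb E_\pi n_\beta\le r$. Evaluating $\tau_{hj}\le1$ at a point where $P_\beta=1$ shows $\theta_{hj,\beta}\le1$, so $n_\beta\le\log_q(1/\pi_{j\beta})$. Thus $\mathbb E_\pi n_\beta$ is at most the base-$q$ entropy of $\pi$, which is at most $\log_q\|\theta\|_0$.

**Part 3.** A monomial of $\tau_{hj}$ times $\mathbf 1[f(j)=h(j)]$ depends on at most $r+1$ columns. So $F_h$ is a polynomial of degree at most $r+1$. It maps $[0,1]$ into $[0,1]$ and vanishes at $0$. Markov's inequality for $F_h-\frac12$ gives $F_h(1/q)\le(r+1)^2/q$.

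**Part 4.** At $h$, mark each column $j$ independently with probability $t_{hj}=z_{j,h(j)}$. Choose a marked column uniformly, or a fixed column if none is marked. The choice probabilities form a Handelman map of degree $q$. Since $1/(1+k)\ge1-k/2$ for integers $k\ge0$,
$$\tau_{hj}\ge t_{hj}\Big(1-\tfrac12\sum_{i\ne j}t_{hi}\Big).$$
Pairwise independence gives $\mathbb E_h\sum_j\tau_{hj}t_{hj}\ge m_2-\frac12m_1m_2\ge\frac12m_2$. By (3),
$$u(x,\tau(x))\le\frac{m_2}3+\frac16+\frac23\Big(1-\frac{m_2}2\Big)=\frac56 .\qquad\square$$

### A.2 Proof of Theorem 2

We may assume $c\le1$, since otherwise any constant map works.

Let $R_I(x)$ be the sum, over the histories in $I$, of the product of the chance reach and the player's reach. Put $R_\emptyset=1$. By the adversary's perfect recall, $\nabla_sR(x)$ is the same sum over the leaves whose adversary sequence is $s$. Hence
$$0\le A_s(x)\le\nabla_sR(x)\le R_{I(s)}(x)\le1 .$$
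Let $V_I=\max_xR_I(x)$. Then $0<V_I\le U_I$, $V_\emptyset=1$, and $V_J\le V_I$ whenever $J$ lies below $I$. Define
$$\Omega=\{W:\ 0\le W\le H\text{ and }\nabla W\le\nabla H\text{ for some }H\in\operatorname{conv}R(\mathcal D)\}.$$
This set is compact and convex, contains $0$, and lies in $\prod_I[0,V_I]\subseteq\mathcal B$.

**The multipliers are bounded.** We claim that on $\mathcal D\times\Omega$,
$$\sum_sV_{I(s)}\,\sigma_s(x,W)\le B:=6L\cdot10^{k_W}.\tag{7}$$
Let $Z_I=\frac1L\sum_JV_J$, where the sum is over the rows at or below $I$. Then $0\le Z_I\le V_I$ and $\nabla_sZ\ge V_{I(s)}/L$. Given $W\in\Omega$ with witness $H$, put
$$W(t)=tW-\tfrac{1-t}2(H+Z),$$
which lies in $\mathcal B$ for $t\in[0,1]$. Since $A_s\ge0$ and $\nabla_sH\ge0$, for $t\in[0,1/3]$ and every $x$ we have
$$\ell_s(x,W(t))\ge\big(\tfrac{1-t}2-t\big)\nabla_sH+\tfrac{1-t}2\nabla_sZ\ge\frac{V_{I(s)}}{3L}.$$
By (6), the polynomial $\phi(t)=\sum_sV_{I(s)}\sigma_s(x,W(t))$ satisfies $0\le\phi\le3L(c+1)\le6L$ on $[0,1/3]$. Its degree is at most $k_W$. The substitution $t\mapsto6t-1$ sends this interval to $[-1,1]$ and sends $1$ to $5$. Chebyshev's bound now gives (7).

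**Sampling sequences.** Fix $x$. Equip $\mathbb R^L$ with the Euclidean norm in the coordinates $W_I/V_I$, so that $\Omega$ has diameter at most $\sqrt L$. Start at $W^1=0$ and run $K=\lceil(4BL/\epsilon)^2\rceil$ rounds.

In round $t$, draw sequence $s$ with probability $V_{I(s)}\sigma_s(x,W^t)/B$, and draw nothing with the remaining probability. This is possible by (7). If $s$ is drawn, set
$$f_t(W)=W_\emptyset+\frac B{V_{I(s)}}\,\ell_s(x,W).$$
Otherwise set $f_t(W)=W_\emptyset$. By (6), the conditional expectation of $f_t(W^t)$ given the past is at most $c$.

The gradient of $f_t$ depends only on the draw, and not on $x$. Its norm is at most $1+B\sqrt L\le2B\sqrt L$, because $V_J\le V_{I(s)}$ when $p(J)=s$. Update $W^t$ by online gradient ascent. Then each $W^t$ is a function of the earlier draws alone, and on every run
$$\max_{W\in\Omega}\frac1K\sum_tf_t(W)\le\frac1K\sum_tf_t(W^t)+\frac\epsilon2 .\tag{8}$$

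**The sample supports a good reply.** Let $S$ contain the sequences drawn, all parent sequences $p(J)$, and one fixed sequence of each row. Then $|S|\le K+2L$, and the set $\mathcal Y_S$ of plans supported on $S$ is nonempty.

Put $a_s=A_s(x)$ for $s\in S$ and $a_s=\nabla_sR(x)$ otherwise. Define by backward induction
$$W'_I=\min_{s:\,I(s)=I}\Big(a_s+\sum_{J:\,p(J)=s}W'_J\Big).$$
Since $0\le a\le\nabla R(x)$, induction shows that every term in this minimum lies in $[0,R_I(x)]$. Also $\nabla W'\le a\le\nabla R(x)$. So $W'\in\Omega$.

A sequence outside $S$ is followed by no row, so its term equals $R_I(x)$. Every minimum is therefore attained in $S$, and $W'_\emptyset=\min_{y\in\mathcal Y_S}u(x,y)$. Each drawn $s$ has $\ell_s(x,W')\ge0$, so $f_t(W')\ge W'_\emptyset$ for all $t$. Taking expectations in (8) gives
$$\mathbb E\min_{y\in\mathcal Y_S}u(x,y)\le c+\epsilon/2 .$$

**Choosing the reply.** Let $K'=\lceil(K+2L)^2/\epsilon^2\rceil$. For each $s\in S$, toss $K'$ coins of bias $A_s(x)$, and let $\hat A_s$ be their mean. Output a minimizer $\hat y$ of $\sum_{s\in S}\hat A_sy_s$ over $\mathcal Y_S$, breaking ties by a fixed rule.

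Plans have entries in $[0,1]$, so $u(x,\hat y)$ exceeds the minimum over $\mathcal Y_S$ by at most $\sum_{s\in S}|\hat A_s-A_s(x)|$. The expectation of this sum is at most $(K+2L)/(2\sqrt{K'})\le\epsilon/2$.

**The map.** Define $\tau(x)=\mathbb E\hat y\in\mathcal Y$, so that $u(x,\tau(x))\le c+\epsilon$. The output $\hat y$ is a function of the finite transcript of draws and tosses. The probability of a transcript is a product of $K$ polynomials in $x$ of degree at most $k_x$ and at most $K'(K+2L)$ polynomials of degree at most $D$. Thus $\tau$ is a polynomial map of degree at most $k_xK+DK'(K+2L)$. Since $K=O(10^{2k_W}L^4\epsilon^{-2})$, the stated bound follows. □

### A.3 Proof of Theorem 3

Let $\mu_i,\mu_j'$ be the members' distributions over colors, and let $w$ be the dual variable of the adversary's information set. The constraints include $W_\emptyset\le w$, $|w|\le1$, and
$$w\le\langle\mu_i,\mu_i'\rangle,\qquad w\le1-\langle\mu_i,\mu_j'\rangle\quad(i\ne j).$$

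**The joint certificate.** Here $\preceq$ refers to level $O(p)$. Each derivation below multiplies by sums of squares of degree $O(p)$ a bounded number of times. Since $p$ is odd, $(b^p-a^p)/(b-a)$ is a nonnegative binary form. So $a\preceq b$ implies $a^p\preceq b^p$ for polynomials $a,b$ of bounded degree.

Put $z_i=(\mu_i+\mu'_i)/2$, so that $w\preceq\|z_i\|^2$. By (2) we have $\|\mu_i\|^2\preceq1$, $\|\mu'_i\|^2\preceq1$ and $z_{ia}^2\preceq1$. For $i\neq j$ and every color $a$,
$$4z_{ia}z_{ja}\preceq\|z_i+z_j\|^2\preceq\tfrac12\|\mu_i+\mu_j'\|^2+\tfrac12\|\mu_j+\mu_i'\|^2\preceq4-2w .$$
Let $X=\frac1n\sum_{i,a}z_{ia}^p$. Cauchy–Schwarz and the rule for odd powers give
$$X^2\preceq\frac N{n^2}\sum_a\sum_{i,j}(z_{ia}z_{ja})^p\preceq N^2\Big(2^{-p}+\big(1-\tfrac w2\big)^p\Big).\tag{9}$$

Let $\alpha=4/5$. By convexity, $t^{p-1}-\alpha^{p-1}-(p-1)\alpha^{p-2}(t-\alpha)$ is nonnegative on $\mathbb R$, hence a sum of squares. Evaluate it at $t=z_{ia}$, multiply by $z_{ia}$, sum over $a$ and average over $i$. With $w\preceq\|z_i\|^2$ this gives
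$$X\succeq\alpha^{p-1}+(p-1)\alpha^{p-2}(w-\alpha).$$
Combining this with $X^2\succeq2\alpha^{p-1}X-\alpha^{2p-2}$ and (9), we get $F(w)\succeq0$, where
$$F(w)=N^2\Big(2^{-p}+\big(1-\tfrac w2\big)^p\Big)-\alpha^{2p-2}-2(p-1)\alpha^{2p-3}(w-\alpha).$$

The choice of $N$ ensures $4N^2(3/5)^p\le\alpha^{2p}$. For $p\ge3$ it follows that
$$F\le-\tfrac12\alpha^{2p}\le-2^{-p}\ \text{ on }[\tfrac45,1],\qquad F\le\tfrac12(8/5)^p+4p\le3^p\ \text{ on }[-1,\tfrac45].$$
Take the square $\omega(w)=2^p\big(6(1+w)/11\big)^{200p}$. Then:

- on $[-1,4/5]$, $\omega F\le6^p(54/55)^{200p}\le1/30$;
- on $[4/5,5/6]$, $\omega F\le0$;
- on $[5/6,1]$, $\omega F\le-1$.

So $5/6-w-\omega F$ is nonnegative on $[-1,1]$. By Markov–Lukács it lies in $Q_{O(p)}$. Adding $\omega F$ and $w-W_\emptyset$ proves $W_\emptyset\preceq5/6$.

**The lower bound.** Let $\tau$ have degree at most $r$. For an integer $k\ge1$, draw independent uniform functions $f:[n]\to[k]$ and $\gamma:[k]\to[N]$. Let $x$ be the pure strategy in which both members color by $\gamma\circ f$. Put
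$$\Phi(k)=\mathbb E\sum_{i\ne j}\tau_{ij}(x)\,\mathbf 1[f(i)=f(j)]\in[0,1].$$
The team loses only on distinct vertices of equal color, and $\gamma$ fails to be injective with probability at most $k^2/(2N)$. So the value of $\tau$ is at least $1-\Phi(k)-k^2/(2N)$.

A monomial of $\tau_{ij}$ times $\mathbf 1[f(i)=f(j)]$ involves $l\le r+2$ vertices. Condition on the partition of these vertices induced by $f$. The blocks receive independent uniform colors, so the conditional expectation does not depend on $k$. A given partition with $b$ blocks has probability
$$k^{-(l-b)}\prod_{t=1}^{b-1}(1-t/k),$$
and the indicator forces $b<l$. Hence $\Phi(k)=P(1/k)$ for a polynomial $P$ of degree at most $r+1$ with $P(0)=0$.

Let $k_0=2(r+1)^2$ and $\Lambda=\max_{[0,1/k_0]}|P|$. Markov's inequality gives $|P'|\le k_0^2\Lambda$ on this interval. Each of its points is within $1/(2k_0^2)$ of some $1/k$ with $k\ge k_0$. So $\Lambda\le1+\Lambda/2$, that is, $\Lambda\le2$.

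It follows that $\Phi(k)\le2k_0^2/k=8(r+1)^4/k$ for $k\ge k_0$. For smaller $k$ this bound exceeds one and holds trivially. With $k=\lceil N^{1/3}\rceil\le2N^{1/3}$, the value of $\tau$ is at least $1-10(r+1)^4N^{-1/3}$. □

### A.4 Proof of Proposition 3

The player has an information set for each $a\in\mathbb F_2^k$, where she answers $\pm1$ with mean $\xi_a$. Let $\hat\xi(s)=\mathbb E_a[\xi_a(-1)^{s\cdot a}]$. Chance selects one of two tests, each with probability $1/2$.

- For independent uniform $a,b$, she is asked about $a$, $b$ and $a+b$. She receives $1$ if the product of her answers is $1$, and $0$ otherwise. Repeated visits to an information set give independent answers.
- The adversary either settles for payoff $1/2$ or names some $s\in\mathbb F_2^k$. In the second case she is asked about a uniform $a$. She receives $1$ if her answer differs from $(-1)^{s\cdot a}$, and $0$ otherwise.

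Thus
$$A_\emptyset=\tfrac14\Big(1+\sum_s\hat\xi(s)^3\Big),\qquad A_s=\tfrac14\big(1-\hat\xi(s)\big),\qquad A_{\rm settle}=\tfrac14 .$$

**The joint certificate.** The adversary's information set $I$ has $U_I=1/2$. With $T=1-4W_I$, the constraints give $\hat\xi(s)\preceq T$ and $0\preceq T\preceq3$. By Parseval's identity and (2),
$$Y:=1-\sum_s\hat\xi(s)^2=\mathbb E_a(1-\xi_a^2)$$
satisfies $0\preceq Y\preceq1$. Multiplying $\hat\xi(s)\preceq T$ by $\hat\xi(s)^2$ and summing gives
$$W_\emptyset\preceq\tfrac12+\tfrac14\Big(\sum_s\hat\xi(s)^3-T\Big)\preceq\tfrac12-\tfrac14TY .$$

Putinar's theorem (1993) states that an Archimedean quadratic module contains every polynomial that is strictly positive on the set it defines. The module generated by $T$, $3-T$, $Y$ and $1-Y$ in two formal variables is Archimedean by (2), so it contains $TY+1/3$. Substituting into this fixed identity gives $W_\emptyset\preceq7/12$ at a level independent of $k$.

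**The lower bound.** Let $\tau$ be a Handelman map of degree $r$. On pure strategies, each product that is not identically zero is the indicator of an event of uniform probability at least $2^{-r}$. Averaging the flow constraint at $I$ over pure strategies shows that the coefficients of these products, over all actions at $I$, sum to at most $2^r$.

Let $x^s$ be the pure strategy $\xi_a=(-1)^{s\cdot a}$. Then $\sum_s\tau_s(x^s)\le2^r$, so some $s$ has $\tau_s(x^s)\le2^{r-k}$. At that strategy the payoff is
$$\tfrac34-\tfrac14\tau_s(x^s)\ge\tfrac34-2^{r-k-2}.\qquad\square$$
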